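# Which Problems Have Backward Stable Programs in the Standard Rounding Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an automated backward error analysis fails, the fault may lie with the tool, the program, or the problem. We study the last two possibilities for componentwise relative perturbations, in the standard model where each operation commits an arbitrary relative error of size at most $\varepsilon$.

First, we define a *backward condition number* $\beta$ from the value and Jacobian of a problem with $m$ outputs. Near any input where the problem is $C^1$ and its outputs have no accidental ties, the least backward error of any algorithm, in units of $\varepsilon$ as $\varepsilon\to0$, lies between $(\beta-1)/3$ and $2+20m^3\beta$. Algorithms may branch, loop, and compute exactly on digits they have read. Second, a semialgebraic problem whose precondition satisfies an interior ball condition has a backward stable algorithm if and only if $\beta$ is bounded. This is decidable, and an algorithm, not necessarily efficient, can be synthesized. Third, deciding whether a polynomial map has *some* backward stable algorithm is $\forall\mathbb R$-complete, whereas deciding whether a *given* straight-line program is backward stable is $\forall\exists\mathbb R$-complete.

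## 1 Introduction

A program is backward stable if what it returns is the exact answer for slightly perturbed data. The language Bean [9] and the tool **eggshel** of Zielinski and Hsu [16] prove such statements automatically by composing *backward error lenses*. Both are sound and incomplete. A user whose program is rejected cannot tell whether to look for a better proof, write a better program, or stop.

Numerical analysis offers only isolated answers. Outer products and the function $1+x$ have no backward stable implementation [7, 15], and neither does finding both roots of a quadratic [10]. We know of no earlier necessary and sufficient condition for problems with several outputs. The difficulty is that a program can compute later outputs from the rounded values of earlier ones, and so correlate their errors.

In this work, we give such a condition in the rounding model on which these tools rest. Our negative results limit every analysis based on that model. They do not address arguments that use special exactness properties of IEEE arithmetic.

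**Contribution 1: The Backward Condition Number.** In Section 3, we define a number $\beta(f,x)$ that refers to no program. At regular inputs and for small $\varepsilon$, it determines the best attainable backward error up to an additive constant and a factor $O(m^3)$ (Theorem 3.2). The lower bound comes from two adversaries. One rounds to a hostile grid, and the other warps the number line.

**Contribution 2: Synthesis.** In Section 4, we show that these two adversaries are the only obstructions. For semialgebraic problems with a *plump* precondition, such as positive definiteness, we obtain a procedure that either produces a backward stable algorithm or shows that none exists (Theorem 3.4). The algorithms use exact symbolic computation in their control code, and we make no claim that they are practical. In Section 5, we deduce that the relational lenses of [16] lose no generality near inputs with separated outputs. We also show that the analysis of full Cholesky factorization suggested in [16] is impossible, in the componentwise metric, from size $3\times3$ on.

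**Contribution 3: Complexity.** In Section 6, we classify both decision problems. Existence of a stable algorithm for a polynomial map is $\forall\mathbb R$-complete. Stability of a given straight-line program is $\forall\exists\mathbb R$-complete, already for one output and the operations **add**, **sub**, and **mul**.

## 2 Background

In this section, we fix the model of computation and give three problems that motivate our criterion.

### 2.1 Floating-Point Programs

For $x,s\in\mathbb R^n$, write $x*s=(x_ie^{s_i})_i$ for $x$ *shifted* by $s$. Let $\|\cdot\|$ be the maximum norm. Let $d(x,x')$ be the least $\|s\|$ with $x'=x*s$, or $\infty$ if there is no such $s$. This is Olver's relative precision metric [12], taken componentwise. We write $B(x,\rho)$ for its closed balls. Topological terms on inputs refer to $d$, so $\mathbb R^n$ falls into $3^n$ separate *orthants*, one for each sign pattern.

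Fix a finite set $K=-K\subset\mathbb Q$ of exact constants, with $0\in K$.

**Definition 2.1 (Programs and Runs).** A *program* is a possibly infinite tree of instructions on real registers, which initially hold the inputs and the elements of $K$. Its leaves name the output registers.

- Copying, negation, and branching on a comparison are exact.
- The operations **add**, **sub**, **mul**, **div**, **sqrt**, and loading a rational literal are rounded. As in [16], division by zero gives $0$, and **sqrt** acts on the absolute value.

In an *$\varepsilon$-run*, each rounded instruction returns its exact result times $e^\delta$, for an arbitrary $|\delta|\le\varepsilon$. An *algorithm* is a family of programs $P_\varepsilon$. It is *effective* if a Turing machine computes the next instruction from $e^\varepsilon$ and the path taken so far.

Throughout, $\varepsilon$ ranges over the dense set of positive numbers with $e^\varepsilon$ rational. An effective algorithm is ordinary code with loops and integer arithmetic, whose control sees the real registers only through comparisons.

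### 2.2 Backward Stability

A *problem* is a map $f:Z\to\mathbb R^m$. Its domain $Z\subseteq\mathbb R^n$ is the *precondition*.

**Definition 2.2 (Backward Stability).** An algorithm is *$\alpha$-backward stable on $U\subseteq Z$* if, for all sufficiently small $\varepsilon$ and all $x\in U$, every $\varepsilon$-run of $P_\varepsilon$ on $x$ halts and returns $f(\tilde x)$ for some *witness* $\tilde x\in Z$ with $d(x,\tilde x)\le\alpha\varepsilon$. It is *backward stable* if this holds on $Z$ for some $\alpha$.

The *optimal backward error* $\alpha^*(f,x)\in[0,\infty]$ is the infimum of the $\alpha$ for which some algorithm is $\alpha$-backward stable on some neighborhood of $x$.

The arithmetic lenses of [9, 16] are valid for all real inputs and all $\delta$, so they prove stability in this sense. An algorithm is an *$(\alpha,p)$-relational lens* [16] if every vector within distance $p\varepsilon$ of the output also has such a witness.

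By *semialgebraic* we mean first-order definable over the reals with rational coefficients. We use the following standard facts [3]. Such sentences are decidable, and an algebraic point of a nonempty semialgebraic set can be computed, also when the parameters are algebraic. A semialgebraic map is $C^1$ outside a nowhere dense semialgebraic set. Boundaries of semialgebraic sets are nowhere dense, and nowhere dense semialgebraic sets lie in algebraic hypersurfaces.

### 2.3 A Motivating Example

Consider three problems on positive inputs:

$$f_1=(a,\ a+b),\qquad f_2=(ab,\ cd,\ (ab-cd)w),\qquad f_3=(a,\ b,\ c,\ (a+b-c)w).$$

Each single output has a backward stable program, and no problem has more outputs than inputs. In all three, perturbing the outputs independently can require an arbitrarily larger perturbation of the inputs.

Nevertheless, $f_2$ has a stable program:

$$y_1=\mathbf{mul}\ a\ b,\qquad y_2=\mathbf{mul}\ c\ d,\qquad y_3=\mathbf{mul}\ (\mathbf{sub}\ y_1\ y_2)\ w.$$

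It has the witness $(ae^{\delta_1},b,ce^{\delta_2},d,we^{\delta_3+\delta_4})$. The other two problems have no stable algorithm, for two different reasons (Example 5.2).

## 3 The Backward Condition Number

### 3.1 Definition and Main Results

Call $x\in Z$ *smooth* if $s\mapsto f(x*s)$ is defined and $C^1$ near $0$. Call it *regular* if, in addition, every equation $|f_j|=|f_k|$ or $f_k=\kappa$ with $\kappa\in K$ that holds at $x$ holds near $x$. At a smooth point, put $y=f(x)$. For $y_k\neq0$, let

$$J_{ki}=\frac{\partial}{\partial s_i}\ln|f_k(x*s)|\,\Big|_{s=0}.$$

A set $I$ of outputs is *separated* if the numbers $|y_k|$, $k\in I$, are distinct and lie outside $K$. A *test* is a nonzero $\ell\in\mathbb R^m$ with separated support. Let $\Psi$ be the set of odd $1$-Lipschitz functions $\mathbb R\to\mathbb R$ that vanish on $K$.

**Definition 3.1 (Backward Condition Number).** For a test $\ell$, let

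$$N(\ell)=\|J^\top\ell\|_1,\qquad \mu(\ell)=\min_{\ell_k\ne0}|\ell_k|,\qquad \omega(\ell)=\sup_{\psi\in\Psi}\sum_{\ell_k\neq0}\ell_k\frac{\psi(y_k)}{y_k}.$$

Then

$$\beta(f,x)=\sup_{\ell}\frac{\max\{\mu(\ell),\omega(\ell)\}}{N(\ell)}\in[0,\infty],$$

with $\beta=0$ if there are no tests.

A test measures a shift $t$ of the outputs by $\langle\ell,t\rangle$. The denominator says how far a unit shift of the inputs can move this measurement. The numerator says how far rounding errors can force it to move. Only finitely many values of $\psi$ matter, so $\omega$ is the value of a linear program.

For a separated set $I$, the function $N$ on $\mathbb R^I$ is the support function of the polytope $J_I[-1,1]^n$. Hence, for $t\in\mathbb R^I$ and $c\ge0$,

$$t=J_Iv\ \text{ for some }\|v\|\le c\quad\Longleftrightarrow\quad\langle\ell,t\rangle\le cN(\ell)\ \text{ for all }\ell\in\mathbb R^I.\tag{1}$$

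**Theorem 3.2 (Optimal Backward Error).** *At every smooth point, $\alpha^*(f,x)\ge(\beta(f,x)-1)/3$. At every regular point, $\alpha^*(f,x)\le2+20m^3\beta(f,x)$.*

A stable algorithm must also handle singular inputs and the boundary of $Z$, with one constant. For this we need some room inside $Z$.

**Definition 3.3.** A set $Z$ is *plump* if there is $c>0$ such that $B(x,\rho)\cap Z$ contains a ball of radius $c\rho$ whenever $x\in Z$ and $0<\rho\le c$.

All of $\mathbb R^n$ is plump. So is any union of orthants, and so is the positive definite cone (Example 5.5).

**Theorem 3.4 (Existence).** *Let $f:Z\to\mathbb R^m$ be semialgebraic, possibly discontinuous, with $Z$ plump. The following are equivalent.*

1. *$f$ has a backward stable algorithm.*
2. *$\beta(f,\cdot)$ is bounded on the smooth points.*
3. *$\beta(f,\cdot)$ is bounded on the regular points.*
4. *$f$ has an effective backward stable algorithm whose only rounded instructions are literals and subtractions.*

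*These conditions are decidable from a formula for $f$. When they hold, the algorithm in (4) and a bound $\alpha$ for it can be computed.*

We prove the lower bound now and the rest in Section 4. In the next two lemmas, $x$ is smooth, $\ell$ is a test at $x$, and some algorithm is $\alpha$-backward stable near $x$.

### 3.2 Rounding to a Grid

The first adversary rounds to nearest in a number system of its own design.

**Lemma 3.5.** $\mu(\ell)\le(\alpha+1)N(\ell)$.

*Proof.* Let $I$ be the support of $\ell$, let $\mu=\mu(\ell)$, and fix $k_0\in I$. Choose $\rho>0$ so that the intervals $\{|y_k|e^t:|t|<\rho\}$, $k\in I$, have disjoint closures that miss $K$.

Define $F=-F\subset\mathbb R$ as follows. It contains every number whose absolute value lies outside these intervals. Inside the $k$th interval, it contains $|y_k|e^t$ exactly when $\ell_kt/(\mu\varepsilon)$ is an odd integer (for $k=k_0$) or an even integer (for $k\ne k_0$). The allowed $t$ have spacing $2\mu\varepsilon/|\ell_k|\le2\varepsilon$, so every real number is within $d$-distance $\varepsilon$ of $F$.

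Take an input in $F^n\cap B(x,\varepsilon)$, and round every result to a nearest element of $F$. This is an $\varepsilon$-run in which all registers stay in $F$. Its output is $f(x*s)$ with $\|s\|\le(\alpha+1)\varepsilon$. For $k\in I$, put

$$t_k=\ln\frac{f_k(x*s)}{y_k}=(Js)_k+o(\varepsilon).$$

For small $\varepsilon$ we have $|t_k|<\rho$, so $\langle\ell,t\rangle$ is an odd multiple of $\mu\varepsilon$. Therefore $\mu\varepsilon\le(\alpha+1)\varepsilon N(\ell)+o(\varepsilon)$. Let $\varepsilon\to0$. ∎

### 3.3 Warping the Number Line

The second adversary distorts all registers consistently, so that no comparison can notice.

**Lemma 3.6.** $\omega(\ell)\le(3\alpha+1)N(\ell)$.

*Proof.* Take $\psi\in\Psi$, and put $\eta=1-e^{-\varepsilon/3}$ and $\varphi_\pm=\mathrm{id}\pm\eta\psi$. Each $\varphi=\varphi_\pm$ is odd, increasing, and fixes $K$. Its difference quotients lie in $[e^{-\varepsilon/3},e^{\varepsilon/3}]$. In particular, $d(a,\varphi(a))\le\varepsilon/3$ for all $a$.

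Consider the run of $P_\varepsilon$ on $x$ with all $\delta=0$, and let $z$ be its output. Apply $\varphi$ to every register of this run. We claim that the result is an $\varepsilon$-run on $\varphi(x)$.

- Constants, copies, negations, and comparisons are preserved.
- For addition, both $\varphi(a+b)$ and $\varphi(a)+\varphi(b)=\varphi(a)-\varphi(-b)$ are within distance $\varepsilon/3$ of $a+b$. Subtraction is the same.
- For multiplication, $\varphi(ab)$ is within $\varepsilon/3$ of $ab$, and $\varphi(a)\varphi(b)$ is within $2\varepsilon/3$ of it. Division is the same.
- A square root needs an error of at most $\varepsilon/2$, and a literal at most $\varepsilon/3$.

Hence $\varphi_\pm(z)=f(x*s_\pm)$ with $\|s_\pm\|\le(\alpha+\frac13)\varepsilon$. Stability also gives $z\to y$ as $\varepsilon\to0$. For $k$ in the support of $\ell$,

$$\frac{2\varepsilon}{3}\,\frac{\psi(y_k)}{y_k}+o(\varepsilon)=\ln\frac{\varphi_+(z_k)}{\varphi_-(z_k)}=\bigl(J(s_+-s_-)\bigr)_k+o(\varepsilon).$$

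Multiply by $\ell_k$, sum over $k$, divide by $2\varepsilon/3$, and let $\varepsilon\to0$. ∎

Together the lemmas give $\beta\le3\alpha+1$. This proves the lower bound in Theorem 3.2 and (1)⇒(2) in Theorem 3.4.

## 4 Synthesizing Backward Stable Programs

Our programs emit the outputs one at a time. After each one, they measure how it was rounded and move a candidate witness to account for it. The bound on $\mu/N$ supplies an order in which this is cheap. The measurements are themselves inexact, but their errors add up to a single warp of the number line, which the bound on $\omega/N$ lets us absorb.

### 4.1 Reading, Lifting, and Ordering

**Lemma 4.1 (Reading).** *Given a register holding $a$, a program can use literals, negation, and comparisons to find a rational $q$ with $d(a,q)\le2\varepsilon$.*

*Proof.* After comparing with $0$, assume $a>0$. Let $(q_j)_{j\in\mathbb Z}$ list in increasing order the positive binary floating-point numbers with unbounded exponent and enough digits that $q_{j+1}/q_j\le e^\varepsilon$. Load each $q_j$ at most once. Call $j$ *low* if the loaded value is at most $a$, and *high* otherwise. All very negative indices are low and all very positive ones are high. Doubling and then bisection finds a low $j$ with $j+1$ high. Then $q_je^{-\varepsilon}\le a<q_je^{2\varepsilon}$. ∎

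The next lemma turns bounds on derivatives into exact witnesses. It is a standard argument of Lyusternik–Graves type.

**Lemma 4.2 (Lifting).** *Let $G:V\to\mathbb R^k$ be $C^1$ with everywhere surjective derivative, where $V\subseteq\mathbb R^n$ is open and contains $[-L,L]^n$. Let $\Gamma:[0,1]\to\mathbb R^k$ be a $C^1$ path with $\Gamma(0)=G(0)$. Suppose that whenever $G(s)=\Gamma(\tau)$, some $v$ with $\|v\|\le L$ satisfies $DG(s)v=\Gamma'(\tau)$. Then $G(s)=\Gamma(1)$ for some $\|s\|\le L$.*

*Proof.* Take $L'>L$ with $[-L',L']^n\subset V$. The pairs $(\tau,s)$ with $G(s)=\Gamma(\tau)$ and $\|s\|\le L'\tau$ form a nonempty compact set. Choose one with $\tau$ maximal, and suppose $\tau<1$. Take $v$ as in the hypothesis and a right inverse $E$ of $DG(s)$. The implicit function theorem solves

$$G(s+hv+Eu(h))=\Gamma(\tau+h)$$

with $u(h)=o(h)$. For small $h>0$ this contradicts maximality. So $\tau=1$. Let $L'\downarrow L$ and pass to a convergent subsequence. ∎

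An ordered list of outputs is *$b$-good* at a smooth point if it is a maximal separated set and, for each $k$ in the list, some shift $v$ satisfies

$$\|v\|\le mb,\qquad (Jv)_k=1,\qquad (Jv)_j=0\ \text{ for all }j\text{ listed before }k.\tag{2}$$

To find such a list we use Ball's plank theorem [2]: *given $r$ linear functionals of norm one on a finite-dimensional real normed space, there is a point of the unit ball at which all of them have absolute value at least $1/r$.*

**Lemma 4.3 (Ordering).** *If $\mu\le bN$ for all tests at a smooth point, then some list is $b$-good there.*

*Proof.* Let $I$ be a nonempty separated set. By hypothesis, $N$ is a norm on $\mathbb R^I$. Let $p_k$ be the norm of the functional $\ell\mapsto\ell_k$ on this space. The plank theorem gives $\ell$ with $N(\ell)\le1$ and $|\ell_k|\ge p_k/m$ for all $k\in I$. Hence $\min_kp_k\le m\mu(\ell)\le mb$.

For a minimizing $k$, (1) gives $v$ with $\|v\|\le mb$ such that $J_Iv$ is the $k$th unit vector. List $k$ last and continue with $I\setminus\{k\}$. Starting from a maximal separated set gives the result. ∎

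### 4.2 Emitting the Outputs

**Lemma 4.4.** *Let $U$ be a connected open set of regular points. Suppose that one list is $b$-good throughout $U$, and that $\omega\le bN$ for all tests at all points of $U$. If $6m\varepsilon\le1$ and $B=B(w_0,20m^3b\varepsilon)\subset U$, then there is a program without inputs all of whose $\varepsilon$-runs return an element of $f(B)$.*

*Proof.* On $U$, the signs of the outputs and the ties among them are constant. Every unlisted output is a fixed element of $K$ or is $\pm$ a listed output, so it can be produced exactly. We may therefore discard these outputs and assume that the list is $1,\dots,r$, with $r\le m$ and $f_1,\dots,f_r>0$.

*The invariant.* After $k$ rounds, the program holds registers $y_1,\dots,y_k$. Its control knows rationals $z_1,\dots,z_k$ and a point $w_k$ with

$$f_j(w_k)=z_j\qquad(j\le k).$$

The *knots* are the pairs $(z_j,y_j)$ and the pairs $(\kappa,\kappa)$ with $0\le\kappa\in K$. They lie on the graph of an odd continuous function $\varphi_k$ that is affine between consecutive knots and has slope $1$ after the last. All slopes of $\varphi_k$ lie in $[e^{-6k\varepsilon},e^{6k\varepsilon}]$. Initially $\varphi_0=\mathrm{id}$.

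*Round $k$.* Load a rational within distance $\varepsilon$ of $f_k(w_{k-1})$ into $y_k$. Compare $y_k$ with the second coordinates of the knots, all of which are in registers.

- If $y_k=u$ for a knot $(z,u)$, put $z_k=z$.
- If $y_k>u$ for the last knot $(z,u)$, read $\mathbf{sub}\ y_k\ u$ as $g$, and put $z_k=z+g$.
- If $u<y_k<u'$ for consecutive knots $(z,u)$ and $(z',u')$, read $\mathbf{sub}\ y_k\ u$ as $g$ and $\mathbf{sub}\ u'\ y_k$ as $g'$. Put $z_k=z+(z'-z)\,g/(g+g')$.

Each reading is within $3\varepsilon$ of the true difference. In the second case, the new slope is therefore within $3\varepsilon$ of $1$. In the third case, the new left slope is

$$\frac{y_k-u}{z_k-z}=\frac{y_k-u}{g}\cdot\frac{g+g'}{u'-u}\cdot\frac{u'-u}{z'-z},$$

which is within $6\varepsilon$ of the old slope. The right slope is symmetric. So the bound on slopes is maintained.

Since $\varphi_k(0)=0$, we have $d(z_k,y_k)\le6k\varepsilon$, and hence $d(z_k,f_k(w_{k-1}))\le(6k+2)\varepsilon$. Apply Lemma 4.2 to $G(s)=(\ln f_j(w_{k-1}*s))_{j\le k}$ and the straight path that moves only the last coordinate, ending at $\ln z_k$. By (2), there is a point $w_k$ satisfying the invariant with

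$$d(w_k,w_{k-1})\le mb(6k+2)\varepsilon.$$

The control chooses any such point.

*The witness.* The program returns $y_1,\dots,y_r$. To find their witness, put $\varphi=\varphi_r$ and $\varphi^\tau=(1-\tau)\,\mathrm{id}+\tau\varphi$. The path $\Gamma_k(\tau)=\ln\varphi^\tau(z_k)$ runs from $\ln f(w_r)$ to $\ln y$. Its velocity is

$$\Gamma_k'(\tau)=\frac{\chi(\varphi^\tau(z_k))}{\varphi^\tau(z_k)},\qquad\text{where }\chi=(\varphi-\mathrm{id})\circ(\varphi^\tau)^{-1}.$$

The function $\chi$ is odd and vanishes on $K$. A slope $\sigma$ of $\varphi$ gives $\chi$ the slope $(\sigma-1)/(1+\tau(\sigma-1))$, of absolute value at most $e^{6m\varepsilon}-1\le12m\varepsilon$. Thus $\chi/(12m\varepsilon)\in\Psi$.

At any point of $U$ where $\ln f=\Gamma(\tau)$, we therefore have

$$\langle\ell,\Gamma'(\tau)\rangle\le12m\varepsilon\,\omega(\ell)\le12mb\varepsilon\,N(\ell)$$

for all nonzero $\ell\in\mathbb R^r$. By (1) and Lemma 4.2, $y=f(\tilde x)$ for some $\tilde x$ within $12mb\varepsilon$ of $w_r$.

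The radii used in all the applications of Lemma 4.2 sum to at most $(3m^3+5m^2+12m)b\varepsilon\le20m^3b\varepsilon$. So each application takes place inside $B\subset U$, and $\tilde x\in B$. ∎

*Proof of the upper bound in Theorem 3.2.* Let $\beta=\beta(f,x)<b<\infty$. Lemma 4.3 gives a list $I$ that is $\beta$-good at $x$. By regularity, $I$ remains a maximal separated set near $x$, and every other output is tied to one in $I$ or to $K$. So it suffices to consider tests in $\mathbb R^I$.

On the unit sphere of $\mathbb R^I$, the function $N$ is positive, and $N$ and $\omega$ are jointly continuous in the point and the test. By (1), the least norm of a shift satisfying the equations in (2) is a maximum of $\ell_k/N(\ell)$, so it too is continuous. Hence the hypotheses of Lemma 4.4 hold with constant $b$ on an open ball around $x$.

On a smaller neighborhood, read the input to obtain $w_0$ within $2\varepsilon$ of it, and run the program of Lemma 4.4. This is $(2+20m^3b)$-backward stable. Let $b\downarrow\beta$. ∎

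### 4.3 From Regular Inputs to All Inputs

At a singular input, the algorithm spends part of its backward error on moving to a region where Lemma 4.4 applies.

**Lemma 4.5.** *For a nonzero polynomial $h$ on $\mathbb R_{>0}^n$, there is $c>0$ such that every ball of radius $\rho\le1$ contains a ball of radius $c\rho$ on which $h$ has no zero.*

*Proof.* The points $(x_i(1+\rho v_i))_i$ with $v\in[0,1]^n$ lie in $B(x,\rho)$. On them, $h$ is a nonzero polynomial in $v$ of degree at most $\deg h$. Each polynomial in the unit sphere of this finite-dimensional space has a closed subcube of $[0,1]^n$ on which neither it nor any nearby polynomial vanishes. By compactness, one side length $c'>0$ works for all of them. The image of such a subcube contains a ball of radius $c'\rho/4$. ∎

*Proof of Theorem 3.4.* We have shown (1)⇒(2), and (2)⇒(3) and (4)⇒(1) are immediate. Assume (3), with an integer bound $b\ge1$.

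The program can determine the orthant of its input, so fix one and identify it with a positive orthant. For each list $\pi$, let $A_\pi$ be the semialgebraic set of regular points at which $\pi$ is $b$-good. By Lemma 4.3, these sets cover the regular points. The irregular points of $Z$ and the boundaries of the $A_\pi$ are nowhere dense, so some nonzero polynomial $h$ vanishes on all of them.

A ball in $Z$ on which $h$ has no zero meets some $A_\pi$ and misses its boundary. It therefore lies in the interior of $A_\pi$. Plumpness and Lemma 4.5 now give an integer $a$ such that:

> (∗) For all small $\varepsilon$ and all $x\in Z$, the ball $B(x,a\varepsilon)$ contains a ball of radius $20m^3b\varepsilon$ that lies in the interior of some $A_\pi$.

The algorithm reads its input as $q$, chooses such a ball inside $B(q,(a+2)\varepsilon)$, and runs the program of Lemma 4.4. It is $(a+4)$-backward stable.

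Every radius used is an integer multiple of $\varepsilon$, so every distance bound is a polynomial condition in the rational number $e^\varepsilon$. The ball and the points $w_k$ can thus be computed with algebraic coordinates, and the algorithm is effective. Finally, (3) is a first-order sentence. So are "$b$ is a bound" and (∗), for given integers $a$ and $b$. Hence (3) is decidable, and $b$ and $a$ can be found by search. ∎

### 4.4 Known Number Systems

The term $\omega$ reflects the program's ignorance of its own rounding errors. The term $\mu$ persists without that ignorance. A *format of precision $\varepsilon$* is a set $F=-F\supseteq K$ that has an element within $d$-distance $\varepsilon$ of every real number. Floating-point systems with unbounded exponents, in any base, are examples when they contain $K$.

**Theorem 4.6.** *Let $f$ be semialgebraic with $Z$ plump. Then $\mu/N$ is bounded over all tests at regular points if and only if there is $\alpha$ with the following property. For all small $\varepsilon$, every format $F$ of precision $\varepsilon$, and every $x\in Z\cap F^n$, some $\tilde x\in Z\cap B(x,\alpha\varepsilon)$ has $f(\tilde x)\in F^m$.*

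*Proof.* The proof of Lemma 3.5 uses only the stated property, so that property bounds $\mu/N$. Conversely, (∗) uses only the bound on $\mu/N$. Start at the center $w_0$ of the ball it provides. In round $k$, choose $z_k\in F$ within $\varepsilon$ of $f_k(w_{k-1})$, and obtain $w_k$ from (2) and Lemma 4.2 as before. The last point is the required $\tilde x$. ∎

## 5 Case Studies

In this section, $K=\{0\}$. We first compare $\beta$ with the cost of absorbing *independent* output perturbations,

$$\Lambda(f,x)=\sup_\ell\|\ell\|_1/N(\ell).$$

Since $|\psi(y)/y|\le1$, we always have $\beta\le\Lambda$.

Suppose all outputs are separated. Let the *gap* $\gamma$ be the least value of $|u-v|/(u+v)$ over distinct $u,v\in\{0,|y_1|,\dots,|y_m|\}$. The values $\psi(|y_k|)=\gamma\,\mathrm{sign}(\ell_k)|y_k|$ extend to a member of $\Psi$, so $\omega(\ell)\ge\gamma\|\ell\|_1$. Therefore

$$\gamma\Lambda\le\beta\le\Lambda.\tag{3}$$

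**Theorem 5.1 (Local Completeness of Relational Lenses).** *Suppose all outputs are separated, with gap $\gamma$, at a smooth point $x$. Let $p\ge0$ and $c>(3\alpha+1)/\gamma$. Then every algorithm that is $\alpha$-backward stable near $x$ is an $(\alpha+cp,\,p)$-relational lens near $x$.*

*Proof.* Theorem 3.2 and (3) give $\Lambda<c$ at $x$, and hence near $x$. Given a run and a vector within $p\varepsilon$ of its output, join the two by a straight path in logarithmic coordinates. By (1) and Lemma 4.2, this path lifts from the witness of the run at a cost of at most $cp\varepsilon$. ∎

The theorem concerns the lens property of the whole algorithm. It does not say that the lens is derivable in **eggshel**.

**Example 5.2.** We return to Section 2.3.

- For $f_1$, the test $(a,-(a+b))$ has $N=b$ and $\mu=a$. So $\mu/N$ is unbounded. But $\omega\le N$, because the input shift $\bigl(\psi(a)/a,\ (\psi(a+b)-\psi(a))/b\bigr)$ realizes any warp $\psi$.
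- For $f_3$, the equations in (2) are solved in the given order by unit vectors, so $\mu\le N$. At $(a,b,c,w)=(1,2,3-t,1)$, the test $(-a,-b,c,t)$ has $N=t$, while $\gamma$ stays bounded below as $t\downarrow0$. So $\omega/N$ is unbounded.
- For $f_2$, the test $(-ab,\,cd,\,ab-cd)$ has $N=|ab-cd|$. So $\Lambda$ is unbounded, although $f_2$ has a stable program.

Thus neither term of $\beta$ can be dropped, and $\beta$ cannot be replaced by $\Lambda$.

**Example 5.3.** For a single nonzero output, $\beta=1/\kappa$, where $\kappa=\sum_i|x_i\partial_if|/|f|$ is the usual componentwise condition number. A semialgebraic function on a plump domain thus has a backward stable algorithm exactly when $\kappa$ is bounded away from zero on the smooth points where $f\ne0$. By Euler's identity, this includes every rational homogeneous polynomial of positive degree, such as the determinant. It excludes $x+x^2$, for which $\kappa(-1/2)=0$.

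**Example 5.4.** Let $f(x)=Ax$ on $\mathbb R^n$, for a fixed rational matrix whose rows are nonzero and distinct up to sign. If the rows have disjoint supports, then so do the rows of $J$. Each of these sums to $1$, so $\Lambda\le1$.

Suppose instead that two rows both use $x_i$. Let $x$ tend to the $i$th unit vector, keeping those two outputs separated. The two rows of $J$ have the same limit, so the test $(1,-1)$ has $\mu=1$ and $N\to0$. Hence $f$ has a backward stable algorithm exactly when no variable is used by two outputs. For these problems, Bean's ban on sharing a perturbed variable reflects a real obstruction.

**Example 5.5 (Cholesky Factorization).** Let $f$ send the lower triangle of an $r\times r$ positive definite matrix $A$ to its factor $L$, with $A=LL^\top$.

The domain is plump. Scale $A$ to unit diagonal and, for $\rho\le1$, add $(\rho/2)I$. A further shift of size $\rho/(10r)$ changes the matrix by at most $3\rho/10$ in spectral norm, so it remains positive definite.

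For $r=2$, the inverse of $f$ is $(l_{11}^2,\ l_{11}l_{21},\ l_{21}^2+l_{22}^2)$. It at most doubles shifts, so $\beta\le\Lambda\le2$ and a stable algorithm exists. For $r=3$, take

$$L=\begin{pmatrix}1&0&0\\2&3&0\\6&-4&5\end{pmatrix},\qquad A=\begin{pmatrix}1&2&6\\2&13&0\\6&0&77\end{pmatrix}.$$

Shifts preserve $a_{32}=0$, so $|l_{21}l_{31}|=|l_{22}l_{32}|$ near $A$. The test $(1,1,-1,-1)$ on these four entries has $N=0$, and so $\beta=\infty$. Padding with an identity block shows that no algorithm is backward stable for any $r\ge3$. In particular, encoding positive definiteness in the category of [16] cannot yield entrywise relative bounds for the full factor.

There is also a quantitative statement. Suppose $A$ has no zero entry and the lower triangular entries of $L$ are separated, with gap $\gamma$. Put $H=\max_{ij}(|L||L^\top|)_{ij}/|a_{ij}|$. Differentiating $A=LL^\top$ gives $\Lambda=\|J^{-1}\|_\infty=2H$, so $\alpha^*\ge(2\gamma H-1)/3$. The textbook algorithm attains $(r+1)H$ to first order [7, Theorem 10.3]. The factor $|L||L^\top|$ in its classical analysis is therefore unavoidable for every algorithm, up to the gap and the dimension.

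## 6 Complexity

The classes $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to the truth of universal, respectively universal-existential, sentences over the reals [14]. We keep $K=\{0\}$ and take $Z=\mathbb R^n$. A *circuit* computes polynomials from the variables and $1$ using $+,-,\times$. It can appear in a formula by quantifying over its gate values.

We use the following consequence of quantifier elimination [3, Theorem 14.16] and Cauchy's root bound.

**Lemma 6.1.** *For each fixed number of quantifier blocks, there is a polynomial $M$ with the following property. If a prenex formula of length $L$ defines $S\subseteq\mathbb R$, then every nonzero boundary point of $S$ has absolute value strictly between $2^{-2^{M(L)}}$ and $2^{2^{M(L)}}$.*

Numbers $2^{2^M}$ have short circuits and short definitions, by repeated squaring.

### 6.1 Deciding Whether a Stable Algorithm Exists

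**Theorem 6.2.** *Deciding whether a polynomial map, given by a circuit, has a backward stable algorithm is $\forall\mathbb R$-complete. It is hard already for one output.*

*Proof.* Every point is smooth. The set $S=\{b>0:\beta(f,x)>b\text{ for some }x\}$ has an existential definition of polynomial length: quantify over $x$, the gate values and their derivatives, a test, and the values $\psi(|y_k|)$. By Theorem 3.4 and Lemma 6.1, $f$ has a stable algorithm exactly when $2^{2^M}\notin S$. This is a universal sentence.

For hardness, deciding whether a homogeneous polynomial has a nonzero real root is $\exists\mathbb R$-complete [13]. Let $H$ be the sixth power of such a polynomial, of degree $2D\ge6$. Put $Q=\sum_ix_i^2$ and

$$f=H+(Q-1)^3+1.$$

If $H$ has a root on the unit sphere, then $f=1$ and $\nabla f=0$ there, so $\beta=\infty$. Otherwise $H\ge cQ^D$ for some $c>0$, and

$$\sum_ix_i\partial_if=2DH+6Q(Q-1)^2\ge c'(Q+Q^D)\ge c''|f|$$

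for some $c',c''>0$. Then $f$ has a stable algorithm by Example 5.3. ∎

### 6.2 Deciding Whether a Given Program Is Stable

A *straight-line program* is a finite program without comparisons; it may reuse intermediate results. We use it at every precision, and judge it against the function $f$ that it computes when all $\delta=0$.

**Theorem 6.3.** *Deciding whether a straight-line program is backward stable is $\forall\exists\mathbb R$-complete. It is hard already for programs with one output, no literals, and only* **add**, **sub**, *and* **mul**.

We first put sentences into a form that tolerates rounding. Bounding the quantifiers of a strict sentence follows [8].

**Lemma 6.4.** *From a $\forall\exists$ sentence, one can compute in polynomial time a circuit for a polynomial $h(\zeta)$, where $\zeta=(\xi,\upsilon)\in[0,1]^p\times[0,1]^q$, such that:*

1. *If the sentence is true, then $h(\xi,\cdot)$ takes both signs for every $\xi$.*
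2. *If it is false, then $h(\xi_0,\cdot)\ge1$ for some $\xi_0$.*
3. *The polynomials $h$ and $\zeta_j(1-\zeta_j)\partial_jh$, for all $j$, have no common zero in the cube.*

*Proof.* By [14, Theorem 1.1], we may assume that the matrix of the sentence is built from strict inequalities by $\wedge$ and $\vee$. We have

$$g>0\vee g'>0\iff\exists u,v:\ u^2g+v^2g'>0,$$
$$g>0\wedge g'>0\iff\exists u,v:\ 1-(u^2g-1)^2-(v^2g'-1)^2>0.$$

So the sentence becomes $\forall\xi\,\exists\upsilon:g(\xi,\upsilon)<0$, with $g$ given by a circuit.

If it is false, Lemma 6.1 gives a counterexample with $\|\xi\|\le\rho_1=2^{2^{M_1}}$. If it is true, compactness and strictness show that some radius bounds the $\upsilon$ needed for all $\|\xi\|\le\rho_1$. By Lemma 6.1 again, $2^{2^{M_2}}$ is such a radius. After an affine substitution, we may thus let all variables range over $[0,1]$.

Add an existential variable $\upsilon_0$, and put $h=1+A\upsilon_0g$ with $A=2^{2^{M_3}}$. Property (2) is immediate. If the sentence is true, then $\max_\xi\min_\upsilon g$ is negative, and Lemma 6.1 makes it less than $-1/A$. Since $h=1$ where $\upsilon_0=0$, this gives (1).

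For (3), consider the values of $\upsilon_0g$ at the points where all $\zeta_j(1-\zeta_j)\partial_j(\upsilon_0g)$ vanish. These are the critical values of its restrictions to the open faces of the cube. They form a finite set, by the semialgebraic Sard theorem. By Lemma 6.1, that set omits $-1/A$. Each $M_i$ can be taken polynomial in the input length. ∎

The reduction represents existential variables by differences of inputs. When these differences nearly cancel, a witness can give them any ratios. In just that regime, our program lets rounding noise flip the sign of the output.

*Proof of Theorem 6.3.* **Membership.** For $A\ge2$, let $\Phi(A)$ say the following. For all $0<u\le A^{-2}$, all inputs, and all rounding factors in $[(1+u)^{-1},1+u]$, the output has a witness obtained by multiplying the inputs by factors in $[(1+Au)^{-1},1+Au]$. This is a $\forall\exists$ formula of polynomial length. It is monotone in $A$, and it holds for some $A$ exactly when the program is stable. By Lemma 6.1, stability is equivalent to $\Phi(2^{2^M})$.

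**The program.** Take $h$ from Lemma 6.4. The inputs are $w$, $o$, and $a_1,\dots,a_{2(p+q)}$. Compute

$$\Pi=o\prod_ia_i,\qquad T_i=(a_i-o)(a_i+o)\prod_{j\ne i}a_j,\qquad \Theta=((\Pi+\Pi)-\Pi)-\Pi.$$

Evaluate the circuit for $h$ on fractions, stored as pairs of registers and combined by cross-multiplication. Use the pair $(\Pi^2,\Pi^2)$ for $1$, and $(T_{2j}^2,\ T_{2j-1}^2+T_{2j}^2)$ for $\zeta_j$. Let $\nu$ be the final numerator. Return

$$w\cdot\Pi^2\cdot\prod_j\bigl(T_{2j-1}^2+T_{2j}^2\bigr)\cdot\nu\cdot\Bigl(\sum_{i>2p}T_i^2-\Theta^2\Bigr).$$

If $w=0$, $\Pi=0$, or $T_{2j-1}=T_{2j}=0$ for some $j$, then the computed and exact outputs are both $0$. Otherwise, put

$$t_i=\frac{T_i}{\Pi}=\frac{a_i}{o}-\frac{o}{a_i},\qquad S_j=t_{2j-1}^2+t_{2j}^2,\qquad \zeta_j=\frac{t_{2j}^2}{S_j},\qquad R=\sum_{j>p}S_j.$$

Since $\Theta=0$ in exact arithmetic, there are positive integers $E$ and $D_j$ with

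$$f=w\,W\,h(\zeta)\,R,\qquad W=\Pi^{2E}\prod_jS_j^{D_j}.$$

Below, constants may depend on $h$, but not on the inputs, the run, or $\varepsilon$. The values $\Pi$, $T_i$, and all denominators are computed with relative error $O(\varepsilon)$. The gate values of $h$ are bounded on the cube, so by induction each computed fraction has absolute error $O(\varepsilon)$. The computed output is therefore

$$y=w\,W\,e^{O(\varepsilon)}\,\bigl(h(\zeta)+O(\varepsilon)\bigr)\,\bigl(Re^{O(\varepsilon)}-z^2\bigr),\qquad |z|\le C\varepsilon,\tag{4}$$

where $z$ is the computed $\Theta$ divided by $\Pi$.

We will adjust $t_i$ by shifting $a_i$. Since $t_i=\pm2\sinh\ln|a_i/o|$, adding $\Delta$ to $t_i$ needs a shift of at most $|\Delta|/2$, and multiplying $t_i$ by $e^s$ needs a shift of at most $|s|$. Shifts of size $O(\varepsilon)$ change $\Pi$ by a factor $e^{O(\varepsilon)}$, and any such factor can be absorbed into $w$. Let $D=2+2\sum_{j>p}D_j$.

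**False sentences.** Set $w=o=1$. Fix positive $a_1,\dots,a_{2p}$ that give $\xi=\xi_0$, and choose the other $a_i$ so that $t_i=\varepsilon^2$. Let $\Pi+\Pi$ have error $\delta=\varepsilon$, and let every other operation be exact. For small $\varepsilon$ we get $z^2>R$, so $y<0$. On the other hand, $h(\xi,\cdot)>0$ for all $\xi$ near $\xi_0$. So for any fixed $\alpha$ and small $\varepsilon$, we have $f\ge0$ within distance $\alpha\varepsilon$ of the input. The program is not backward stable.

**True sentences, $R\ge4C^2\varepsilon^2$.** The last factor of (4) is $Re^{O(\varepsilon+\varepsilon^2/R)}$. By Lemma 6.4(3) and compactness, there is $c>0$ such that at every $\zeta$, either $|h|\ge c$ or $|\zeta_j(1-\zeta_j)\partial_jh|\ge c$ for some $j$.

In the first case, $h+O(\varepsilon)=he^{O(\varepsilon)}$. In the second, multiplying $t_{2j}$ by $e^s$ changes $h$ at the rate $2\zeta_j(1-\zeta_j)\partial_jh$. This rate stays at least $c$ in absolute value for $s$ in a fixed interval around $0$. So some $s=O(\varepsilon)$ makes $h$ equal its computed value, while changing $WR$ by a factor $e^{O(\varepsilon)}$. Either way,

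$$y=f(x')e^\theta,\qquad d(x,x')=O(\varepsilon),\qquad \theta=O(\varepsilon+\varepsilon^2/R).$$

If $R\ge1$, absorb $e^\theta$ into $w$. Otherwise, multiply every $t_i$ with $i>2p$ by $e^{\theta/D}$. This fixes $\zeta$ and multiplies $R\prod_jS_j^{D_j}$ by $e^\theta$. Since $\theta$ is bounded, the shift needed is

$$O(\sqrt R\,|\theta|)=O(\varepsilon+\varepsilon^2/\sqrt R)=O(\varepsilon).$$

Absorbing the change in $\Pi$ into $w$ gives a witness.

**True sentences, $R<4C^2\varepsilon^2$.** Put $W_0=\Pi^{2E}\prod_{j\le p}S_j^{D_j}$. By (4), $|y|=O(|w|W_0\varepsilon^D)$. By Lemma 6.4(1) and compactness, there is $c>0$ such that every $h(\xi,\cdot)$ takes a value at least $c$ and a value at most $-c$. Choose $\upsilon'$ with $|h(\xi,\upsilon')|\ge c$ and $h(\xi,\upsilon')\,y/w\ge0$.

Replace the $j$th existential pair of $t$'s by $\rho\,(\sqrt{1-\upsilon'_j},\sqrt{\upsilon'_j})$, and absorb the change in $\Pi$ into $w$. The exact output becomes $q\,wW_0\,h(\xi,\upsilon')\rho^D$, which equals $y$ for some $\rho=O(\varepsilon)$. The old and new values of these $t_i$ are all $O(\varepsilon)$, so the shift is $O(\varepsilon)$.

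Thus the program is backward stable exactly when the sentence is true. ∎

For tools, Theorem 6.2 turns the existence question into one unsatisfiability query of polynomial size in nonlinear real arithmetic. Unless $\forall\exists\mathbb R=\forall\mathbb R$, no polynomial-time translation does the same for the stability of a given program.

## 7 Related Work

**Automated Backward Error Analysis.** Miller and Spooner [11] estimate the backward error of a given program from its derivatives. Bean [9] and **eggshel** [16] give sound bounds for given programs. We take the language of shifts and relational lenses from [16], along with the question of preconditions. The triangular systems (2) resemble an input-dependent form of its push product.

**Impossibility Results.** The observation that rounding the output can destroy backward stability is classical [7, 15], and it gives the necessity half of Example 5.3. Mastronardi and Van Dooren [10] prove that no method finds the roots of a quadratic with elementwise backward stability. Demmel, Dumitriu, and Holtz [6] ask which polynomials can be evaluated with small *forward* error, and we follow them in treating rounding as adversarial and quantifying over algorithms. The behavior of $f_3$ mirrors their result that a sum of three numbers cannot be evaluated accurately. They restrict attention to finite algorithms that do not depend on the precision. Our lower bounds cover such algorithms, but our constructions are not of that kind.

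**Composition and Conditioning.** Bornemann [5] bounds the backward error of a composition using the condition number of an inverse map, which corresponds to $\Lambda$. Beltrán, Noferini, and Vannieuwenhoven [4] give conditions for composing forward stable algorithms, and stress the need for bounds that are uniform in the input. Example 5.2 shows that the inverse condition number does not decide whether a stable algorithm exists.

**Techniques.** Rounding one coordinate at a time while correcting the rest is the idea behind Babai's nearest plane algorithm [1]. Our setting differs in that the program cannot observe exactly where each coordinate lands. The hardness proof starts from the robustness of $\forall\exists\mathbb R$ established by Schaefer and Štefankovič [14]. Jungeblut, Kleist, and Miltzow [8] classify the Hausdorff distance problem, which has the same quantifier pattern as backward stability.

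## 8 Conclusion and Future Directions

In the standard model, the best componentwise backward error at a regular input is determined, up to an additive constant and a factor $O(m^3)$, by the value and Jacobian of the problem. For semialgebraic problems on plump domains, the same quantity decides whether a backward stable algorithm exists. Three questions remain open.

**Efficient Synthesis.** Our algorithms read digits and solve algebraic systems exactly. It would be useful to know when short programs in working precision attain the same bounds, and whether the factor $m^3$ can be reduced.

**Thin Preconditions.** Preconditions with cusps or nontrivial equations are not plump. The lower bounds still hold at their smooth points, if any, but the step (∗) is unavailable.

**A Single Format.** Theorem 4.6 concerns all formats at once. For binary arithmetic alone, the question becomes whether certain thin sets contain points of one particular lattice, and we expect its answer to involve Diophantine approximation.

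## References

[1] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1986.

[2] K. Ball. The plank problem for symmetric bodies. *Inventiones Mathematicae* 104, 1991.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[4] C. Beltrán, V. Noferini, and N. Vannieuwenhoven. When can forward stable algorithms be composed stably? arXiv:2109.10610.

[5] F. Bornemann. A model for understanding numerical stability. *IMA Journal of Numerical Analysis* 27, 2007.

[6] J. Demmel, I. Dumitriu, and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350.

[7] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[8] P. Jungeblut, L. Kleist, and T. Miltzow. The complexity of the Hausdorff distance. arXiv:2112.04343.

[9] A. E. Kellison, L. Zielinski, D. Bindel, and J. Hsu. Bean: A language for backward error analysis. *Proc. ACM Program. Lang.* 9 (PLDI), 2025.

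[10] N. Mastronardi and P. Van Dooren. Revisiting the stability of computing the roots of a quadratic polynomial. *Electronic Transactions on Numerical Analysis* 44, 2015.

[11] W. Miller and D. Spooner. Algorithm 532: Software for roundoff analysis. *ACM Transactions on Mathematical Software* 4, 1978.

[12] F. W. J. Olver. A new approach to error arithmetic. *SIAM Journal on Numerical Analysis* 15, 1978.

[13] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*. Springer, 2013.

[14] M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. arXiv:2210.00571.

[15] L. N. Trefethen and D. Bau. *Numerical Linear Algebra*. SIAM, 1997.

[16] L. Zielinski and J. Hsu. Synthesizing backward error bounds, backward. arXiv:2604.15633, 2026.
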